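# The Limits of Macro Reuse in Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Tower of Hanoi the macros for different discs are copies of each other, so six recursive macros solve every instance. We study how far such reuse extends to *regular domains*: families of planning problems with identical variables, unary actions, uniform initial and goal states, and pre-conditions that a finite automaton checks on the preceding variables. We show that a finite library of recursive macros always solves all solvable instances. Our main result is that this library may have to be enormous. For chain causal graphs with $d$ values per variable, the worst-case number of macros needed to solve every instance is Ackermannian in $d$. The lower bound is unconditional, and we match it up to a constant factor in the level of the fast-growing hierarchy. We also construct a domain that Jonsson's macro algorithm solves optimally in polynomial time, but in which each library is optimal for only finitely many instances.

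## 1. Introduction

Macros allow a planner to describe exponentially long plans in polynomial space. Jonsson (2009) exploited this in MacroPlanner, an optimal algorithm for the class **IR** of problems whose causal graph is acyclic and has an inverted tree as its transitive reduction. He proved that it runs in polynomial time in two cases. In his Theorem 3.5, each pre-condition specifies the affected variable and all its ancestors, and the goal specifies all variables. In his Theorem 3.6, an action reads only the affected variable and its parents, and the condition on the parents is determined by the new value, consistently with the initial state.

Jonsson also proposed to reuse macros, both from one instance to the next and among identical objects. His examples make the proposal attractive. In Tower of Hanoi, MacroPlanner finds the same macros once for every disc. If the disc is made a parameter, a single finite *library* of macros replaces the search for all instances.

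We determine how far this improvement can be taken for families built from identical variables. For the regular domains and chain domains defined in Section 2, we prove the following.

1. Every regular domain has a finite library that solves all of its solvable instances.
2. If a chain domain with $d$ values is always solvable and satisfies the condition of Jonsson's Theorem 3.6, then $d^2+2$ macros suffice.
3. Without that condition, the worst case over always solvable chain domains lies between $F_{\Omega(d)}(1)$ and $F_{2d+O(1)}(d)$ macros, where $F_k$ is level $k$ of the fast-growing hierarchy.
4. Libraries cannot preserve optimality in general, even under the condition of Jonsson's Theorem 3.5.

The third result is the main one. It concerns directed paths, the simplest causal graphs in **IR**. Although a reusable solution exists, no algorithm with a primitive recursive running time can always write one down. The bound applies to one library serving all instances, not to the macro plan of a single instance.

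Section 2 gives the definitions, and Section 3 the two positive results. Section 4 presents the Ackermannian bounds, and Section 5 treats optimal plans. Earlier work is discussed in Section 6 and open questions in Section 7. The longer proofs are in the appendices.

## 2. Notation

**Definition 2.1.** A *regular domain* consists of a finite set $D$ of $d$ values, two values $a,b\in D$, a deterministic finite automaton over $D$ with state set $\Theta$, and a set of *rules* $(\theta;\,x\to y)$ with $\theta\in\Theta$ and $x,y\in D$. The *type* of a tuple in $D^i$ is the state of the automaton after reading it.

The domain defines a planning problem $P_n$ for each $n\ge1$. Its variables $v_1,\dots,v_n$ range over $D$, its initial state is $a^n$, and its goal is $b^n$. The *move* $x\to y$ is legal for $v_i$ if $v_i=x$ and $(\theta;\,x\to y)$ is a rule, where $\theta$ is the type of $(v_1,\dots,v_{i-1})$. We write plans as sequences of moves of variables. The domain is *always solvable* if every $P_n$ has a plan.

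**Definition 2.2.** A *chain domain* is a regular domain in which the type of a non-empty tuple is its last value, and the type of the empty tuple permits exactly the moves that some value permits.

In a chain domain, $v_i$ depends only on $v_{i-1}$, and this pre-condition is dropped for $v_1$. The causal graph is a directed path, so $P_n\in\mathbf{IR}$. Deleting the moves of $v_1,\dots,v_e$ from a plan for $P_n$ and renumbering the variables gives a plan for $P_{n-e}$. We call this *truncation*.

**Definition 2.3.** A *library* consists of a finite set of *names* and a threshold $h\ge0$. Each name $\mu$ has a *body*, which is a finite sequence of moves and names. For $i\le h$, the library lists an arbitrary sequence $\mu[i]$ of moves of $v_1,\dots,v_i$. For $i>h$, the sequence $\mu[i]$ is obtained from the body by applying each move to $v_i$ and replacing each name $\nu$ by $\nu[i-1]$. The library *solves* $P_n$ if $\mu[n]$ is a plan for $P_n$ for some name $\mu$. Its *size* is the number of names.

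We do not charge for the threshold, the base cases or the length of bodies, which only strengthens our lower bounds. Unfolding a fixed library gives an ordinary hierarchy of macros of total size $O(n)$.

A *call chain* is a sequence of names $\mu_0,\dots,\mu_t$ in which each name occurs in the body of its predecessor. The following is immediate from the definition.

**Observation 2.4.** *As long as $n-t>h$, the sequence of moves that $\mu[n]$ applies to $v_{n-t}$ does not depend on $n$. A move belongs to this sequence if and only if it is in the body of $\mu_t$ for some call chain $\mu=\mu_0,\dots,\mu_t$.*

We say that these moves occur at *depth* $t$.

The fast-growing functions are defined by $F_0(x)=x+1$ and $F_{k+1}(x)=F_k^{x+1}(x)$, where the exponent denotes iteration. Each $F_k$ is strictly increasing, and $x<F_k(x)\le F_{k+1}(x)$. For every primitive recursive $g$ there is a $c$ such that $g(x,y)\le F_c(x+y)$ whenever $x+y\ge1$ (Löb & Wainer, 1970). Moreover, $F_k(1)\ge k+2$, and hence $F_{k+1}(1)\ge F_k(k)$. Thus $F_k(1)$ has no primitive recursive upper bound in $k$.

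## 3. Libraries for Regular Domains

### 3.1 Examples

Tower of Hanoi is a regular domain in which the type is the set of pegs occupied by the smaller discs. For each permutation $(x,y,z)$ of the three pegs, let the name $\mu_{xy}$ have body $\langle\mu_{xz},\,x\to y,\,\mu_{zy}\rangle$. These six names, with threshold $0$, solve every instance.

The domain of Domshlak and Dinitz (2001), which Jonsson uses to illustrate his Theorem 3.6, is a chain domain with $D=\{0,1,2\}$, $a=0$ and $b=2$. The moves $0\to1$ and $2\to1$ require the parent to be $2$. The moves $1\to0$ and $1\to2$ require it to be $0$.

### 3.2 Theoretical Properties

**Theorem 3.1.** *Every regular domain has a library that solves all of its solvable instances.*

Appendix A contains the proof. It summarizes what the first $i$ variables contribute to a plan by a word. Higman's lemma yields two comparable summaries, and the macros between them can be repeated any number of times.

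For chain domains, the condition of Jonsson's Theorem 3.6 amounts to the hypothesis of the next theorem. Under it, reuse is cheap.

**Theorem 3.2.** *Consider an always solvable chain domain. Suppose that there is a map $f:D\to D$ with $f(a)=a$ such that each rule $(\theta;\,x\to y)$ with $\theta\in D$ has $\theta=f(y)$. Then a library of size at most $d^2+2$ solves all instances.*

*Proof.* Let $K_0=D\times D$. Let $K_{i+1}$ consist of the pairs $(x,y)$ joined by moves $x=e_0\to\dots\to e_r=y$, $r\ge0$, such that $(f(e_{m-1}),f(e_m))\in K_i$ for each $m$. These sets decrease to a fixed point $K$.

If $v_i$ has value $x$ and later value $y$ in some plan, then $(x,y)\in K_i$. This is clear for $i=1$. For $i>1$ it follows by induction, because $v_{i-1}=f(e)$ whenever $v_i$ acquires a value $e$, including in the initial state. Since all instances are solvable, $K$ contains $(a,b)$ and $(f(b),b)$.

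For $(x,y)\in K$, choose moves witnessing that $K$ is a fixed point. The body of $\mu_{x,y}$ lists these moves, with $\mu_{f(e_{m-1}),f(e_m)}$ placed before the $m$-th. Put $s_i(x)=(f^{i-1}(x),\dots,f(x),x)$. With threshold $0$, induction shows that $\mu_{x,y}[i]$ leads from $s_i(x)$ to $s_i(y)$.

Add a name $\nu$ whose body is that of $\mu_{f(b),b}$ followed by $\nu$. Then $\nu[i]$ leads from $s_i(f(b))$ to $b^i$. One more name, whose body is that of $\mu_{a,b}$ followed by $\nu$, solves every instance. □

## 4. The Size of Libraries for Chain Domains

We now remove the hypothesis on the rules.

**Theorem 4.1.** *For each $k\ge1$ there is an always solvable chain domain with $O(k)$ values such that every library solving all instances has size at least $F_k(1)$.*

**Theorem 4.2.** *There is a constant $c$ such that every always solvable chain domain with $d$ values has a library of size at most $F_{2d+c}(d)$ solving all instances.*

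Appendix C proves the upper bound. For the lower bound, we build a domain with a move that has to occur at infinitely many depths, but never at two depths that are close together.

### 4.1 Transducers with Insertions

A *transducer* has a finite set $Q$ of states, including a start state $a$ and a final state $b$, and finitely many transitions $(q,\sigma,u,q')$. Such a transition reads $\sigma$, which is a letter or the empty word, and writes the word $u$. A *pass* is a path from $a$ to $b$.

A *computation* is a sequence of passes in which the output of each pass is a subsequence of the input of the next. In other words, arbitrary letters may be inserted between passes.

**Lemma 4.3.** *Each transducer yields a chain domain with $|Q|+\sum(2|u|+1)$ values, the sum being over transitions, such that:*

1. *In every plan for $P_n$, the moves of $v_n,v_{n-1},\dots,v_1$ encode the passes of a computation. Each transition has a move that a variable performs exactly when its pass uses that transition.*
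2. *If there is an infinite computation, the domain is always solvable.*

*Proof.* The values are the states in $Q$ and, for each transition $\tau=(q,\sigma,u,q')$, the new values on a path of moves
$$q\to\tau_0\to\tau_1\to\dots\to\tau_{2|u|}\to q'.$$
If $\sigma$ is a letter, we say that $\tau_0$ *shows* $\sigma$. The first and last moves are permitted by every value of the parent. The move $\tau_{2m-2}\to\tau_{2m-1}$ is permitted by the values that show the $m$-th letter of $u$. The move $\tau_{2m-1}\to\tau_{2m}$ is permitted by the values in $Q$.

In a plan, each variable travels from $a$ to $b$ and so follows a pass. For $i>1$, each letter that $v_i$ writes is shown by $v_{i-1}$ at that moment, and $v_{i-1}$ visits $Q$ before the next letter is written. The letters written by $v_i$ are therefore read by $v_{i-1}$ at distinct positions and in the same order. The move $q\to\tau_0$ identifies $\tau$. This proves the first claim.

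For the second, assign the first $n$ passes to $v_n,\dots,v_1$. Every letter they write is read by some transition, so all moves of $v_1$ are legal. Given a plan for $v_1,\dots,v_{i-1}$, insert the moves of $v_i$ according to the subsequence embedding. For each output letter, make the first move while $v_{i-1}$ shows the matching input letter, and the second when $v_{i-1}$ next reaches $Q$. Make the unconditional moves as early as possible. None of this affects earlier variables. □

### 4.2 The Construction

Our transducer runs a workload against a clock. Insertions cannot shorten the workload, and they cannot keep the clock from running out.

Apart from a control letter, a word consists of three kinds of letters in any order:

- a *cell* has an order in $\{0,\dots,k\}$ and a bit, and is marked or unmarked;
- a *task* has an order in $\{0,\dots,k\}$;
- a *token* carries no information.

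The cells, read from left to right while ignoring other letters, hold a binary counter with the least significant bit first. A *$j$-segment* is a maximal run of consecutive cells of order at most $j$. It is *due* if all cells to its left have bit $1$.

We use the following operations. Each copies whatever it does not mention. When an operation fails, there is no pass for that input.

- **Mark$_j$.** In each $j$-segment, mark the first unmarked cell of order $j$, if there is one.
- **Check$_j$.** Fail if a due $j$-segment contains an unmarked cell of order $j$. Otherwise unmark all cells of order $j$ in due $j$-segments.
- **Tick.** Fail if no cell has bit $0$. Otherwise add one to the counter.
- **Work$_j$.** Fail unless $j$ is the least order of a task. If $j=0$, replace one task of order $0$ by a token. If $j>0$, replace one task of order $j$ by a task of order $j-1$, and add a task of order $j-1$ after each token.
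- **Restart.** Fail if there is a task. Otherwise erase all cells and tokens, and write one task of order $k$ and one token.

The operations are executed in the order given by Algorithm 1. An iteration of the outer loop is a *round*.

**Algorithm 1**

```
repeat forever
    for j = 0, ..., k do
        Mark_j;  Check_j;  optionally Work_j
    Tick
    optionally Restart
```

Each pass executes one instruction. Its first transition reads a control letter naming the instruction, writes the name of a possible next instruction, and enters a subtransducer for the operation. No other transition reads or writes a control letter. Insertions therefore cannot alter the flow of control.

Each operation needs a constant number of states. For example, Check$_j$ remembers whether all bits so far are $1$ and whether the current segment is due. Using separate copies for every $j$ would give $O(k^2)$ transitions.

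To obtain $O(k)$, we store the order $e$ of a letter as $e-j\in\{-k,\dots,k\}$, where $j$ is the current loop index, taken to be $0$ for Tick and Restart. An extra pass subtracts $1$ from all stored orders when $j$ increases. Another adds $k$ when the inner loop ends. Both fail if a stored order leaves its range. Now all Mark$_j$ share one subtransducer, as do all Check$_j$ and all Work$_j$ with $j>0$. There are eight subtransducers in total, each with $O(1)$ states and $O(k)$ transitions. There are $O(k)$ control transitions, and each transition writes $O(1)$ letters.

With this encoding, an inserted letter could have a true order outside $\{0,\dots,k\}$. We let Tick and Restart fail on such letters. No other operation removes them, so they never occur in an infinite computation. From now on, orders are true orders.

### 4.3 Theoretical Properties

**Lemma 4.4.** *The transducer has an infinite computation.*

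**Lemma 4.5.** *Every infinite computation executes Restart infinitely often.*

**Lemma 4.6.** *If passes $t<t'$ of an infinite computation execute Restart, then $t'-t\ge F_k(1)$.*

Appendix B proves these lemmas. They imply the lower bound as follows.

*Proof of Theorem 4.1.* By Lemmas 4.3 and 4.4, the transducer yields an always solvable chain domain with $O(k)$ values. Suppose that a library of size $s$ solves all instances. Then some name $\mu$ yields a plan for infinitely many $n$. By Observation 2.4 and Lemma 4.3, its moves at depths $0,1,2,\dots$ encode an infinite computation.

By Lemma 4.5, Restart is executed at some depth $t\ge s$. Consider the move identifying the transition that reads the control letter of this pass. It lies in the body of $\mu_t$ for some call chain $\mu=\mu_0,\dots,\mu_t$. Two of $\mu_0,\dots,\mu_s$ are equal. Removing the cycle between them shows that the same move occurs at depth $t-\ell$ for some $1\le\ell\le s$. Lemma 4.6 gives $s\ge\ell\ge F_k(1)$. □

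## 5. Optimal Plans

MacroPlanner returns optimal plans, whereas Theorem 3.1 only promises valid ones. This loss is unavoidable, even in a subclass on which MacroPlanner is polynomial.

**Theorem 5.1.** *There is an always solvable regular domain with 31 values such that:*

1. *$P_n$ has $O(n)$ actions, each specifying the affected variable and all its ancestors.*
2. *Every library yields an optimal plan for only finitely many $P_n$.*

*Proof.* We define an undirected graph on $D$ and a map $f$ from $D$ to five special values $a,b,x_0,x_1,x_2$. Indices of $x$ are taken modulo $3$. The graph consists of five internally disjoint paths starting at $a$. The table lists $f$ along each path, including both ends.

| Path ends at | Values of $f$ |
|---|---|
| $x_0$ | $a,x_0,a,x_0,a,x_0,a,x_1,a,a$ |
| $x_r$, for $r=1,2$ | $a,x_r,a,x_r,a,x_r,a,x_{r+1},a$ |
| $b$ (route $r$), for $r=1,2$ | $a,x_r,a,b$ |

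There are $5+8+14+4=31$ values. Put $s_i(a)=a^i$, $s_i(b)=b^i$ and $s_i(x_r)=a^{i-1}x_r$, all of which are empty for $i=0$. Variable $v_i$ may move along an edge to $y$ exactly when $(v_1,\dots,v_{i-1})=s_{i-1}(f(y))$. A finite automaton can check this condition, and the first claim holds.

For special values $e,e'$, let $c_i(e,e')$ be the distance from $s_i(e)$ to $s_i(e')$. Since $s_i(e)=(s_{i-1}(f(e)),e)$, splitting a plan at the moves of $v_i$ gives
$$c_i(e,e')=\min_{e=e_0,\dots,e_q=e'}\ \sum_{m=1}^{q}\bigl(1+c_{i-1}(f(e_{m-1}),f(e_m))\bigr),\qquad c_0=0,$$
where the minimum is over walks in the graph. By induction $c_i$ is finite and symmetric, and minimizing walks are simple. Writing $X_r(i)=c_i(a,x_r)$ and $(w_0,w_1,w_2)=(9,8,8)$, we obtain
$$X_r(i)=w_r+6X_r(i-1)+2X_{r+1}(i-1),$$
$$c_i(a,b)=3+c_{i-1}(a,b)+2\min\{X_1(i-1),X_2(i-1)\}.$$
Every piece of an optimal plan is optimal. Hence, in an optimal plan for $P_n$, each $v_i$ uses exactly one route to $b$, and it uses route $r$ only if $X_r(i-1)$ attains the minimum.

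Let $\omega=(-1+\sqrt{-3})/2$ and $Z(i)=\sum_r\omega^rX_r(i)$. Then $Z(i)=1+\lambda Z(i-1)$ with $\lambda=6+2\omega^{-1}=5-\sqrt{-3}$. Therefore
$$Z(i)=\frac{\lambda^i-1}{\lambda-1},\qquad \operatorname{Im}Z(i)=\frac{\sqrt3}{2}\bigl(X_1(i)-X_2(i)\bigr).$$
Since $\lambda/\bar\lambda+\bar\lambda/\lambda=11/7$ is not an algebraic integer, the argument of $\lambda$ is an irrational multiple of $\pi$.

Let $\zeta_i$ be the unit complex number in the direction of $\lambda^i/(\lambda-1)$. As $|\lambda|>2$, the numbers $\operatorname{Im}Z(i)$ and $\operatorname{Im}\zeta_i$ have the same sign whenever $i\ge1$ and $|\operatorname{Im}\zeta_i|>1/2$. An irrational rotation enters a given open arc within a bounded number of steps from any starting point. So for each $\ell\ge1$ there is an $M$ such that $X_1-X_2$ takes both strict signs on every arithmetic progression of $M$ positive integers with difference $\ell$.

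Now suppose that a library of size $s$ yields optimal plans for infinitely many $n$. Then a single name $\mu$ does so. A move of some route $r$ occurs at depth $s$, and the corresponding call chain contains a cycle, say of length $\ell$. By repeating the cycle, the move also occurs at all depths $s+m\ell$. For large $n$, this makes $X_r$ attain the minimum along a progression of $M$ terms, a contradiction. □

## 6. Related Work

### 6.1 Complexity Results

Plan existence is NP-hard for chain causal graphs with five values (Giménez & Jonsson, 2009) and PSPACE-complete for acyclic causal graphs (Jonsson, Jonsson, & Lööw, 2013). The first of these reductions passes messages along a chain, as does Lemma 4.3. In both, the variables differ from each other and the question concerns a single instance.

### 6.2 Macro-Based Planning

Bäckström and Jonsson (2012) showed that solvable STRIPS instances cannot all have polynomial-size macro plans unless the polynomial hierarchy collapses. Automaton plans (Bäckström, Jonsson, & Jonsson, 2014) extend macros with parameters. Our libraries use only one parameter, the position of the variable, and our lower bounds do not cover richer formalisms. Describing solutions of Tower of Hanoi by iterated substitutions is classical (Allouche & Shallit, 2009). We know of no earlier general existence theorem or size bound for such descriptions in planning.

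Recurrences like those in Section 5 arise in value iteration, whose outcome is EXPTIME-complete to compute for a horizon given in binary (Balaji et al., 2019). Producing aperiodic signs by an irrational rotation is a standard device.

### 6.3 Systems with Insertion Errors

The closest technical work is in verification. Bouyer et al. (2012) used nested counters to prove a non-elementary lower bound for termination of channel machines with insertion errors. Lazić, Ouaknine, and Worrell (2016) proved that termination of downward rational relations, a model close to the computations of Section 4.1, is Ackermann-complete.

Our clock builds on their idea of using smaller counters to restrain larger ones despite insertions. The Ackermannian bound on refinement in Appendix C is likewise a counterpart of the upper bound of Lazić et al. Their results concern termination. Theorem 4.1 requires a system that can run forever, but in which every infinite computation repeats an event and always waits an Ackermannian time before doing so.

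Our workload is the counter evaluation of fast-growing functions used by Schnoebelen (2010). Appendix A adapts the self-covering argument for well-structured transition systems (Finkel & Schnoebelen, 2001). Lemma C.1 is a simple instance of the bounds of Figueira et al. (2011).

## 7. Conclusion

For regular domains, sharing macros among identical variables always succeeds if any valid plan is acceptable. For always solvable chain domains, the number of macros is at most quadratic under the condition of Jonsson's Theorem 3.6, and Ackermannian in the worst case without it. Optimal plans may admit no finite library even under the condition of his Theorem 3.5.

Two questions remain open. We have not determined the worst-case library size for general regular domains, which may exceed that for chains. We also do not know whether libraries can always come within a constant factor of the optimal plan length.

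## Appendix A. Proof of Theorem 3.1

A *profile* is a word $p=S_1\cdots S_m$ of non-empty subsets of $\Theta$. We write $p\preceq p'$ if there is a non-decreasing map $\varphi$ between positions such that $S_t\subseteq S'_{\varphi(t)}$ for all $t$. This relation is transitive.

The *points* of $p$ are $\mathit{start}$, $\mathit{end}$, and the pairs $(t,\theta)$ with $\theta\in S_t$. We put $\mathit{start}$ below all points and $\mathit{end}$ above all points, and let $(t,\theta)\le(t',\theta')$ if $t\le t'$. The profile has a name $[\alpha,\beta]$ for each pair of points $\alpha\le\beta$.

**Definition A.1.** A *realization* of $p$ at level $l$ assigns a state $r(\alpha)\in D^l$ to each point, and a legal move sequence from $r(\alpha)$ to $r(\beta)$ to each name $[\alpha,\beta]$. We require that $r(\mathit{start})=a^l$, that $r(\mathit{end})=b^l$, and that $r(t,\theta)$ has type $\theta$.

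If $p\preceq p'$, then $\varphi$ induces an order-preserving map on points that fixes $\mathit{start}$ and $\mathit{end}$. Composing with this map turns a realization of $p'$ into one of $p$.

Fix a plan for $P_n$. For $0\le i\le n$, its restriction to $v_1,\dots,v_i$ is a walk from $a^i$ to $b^i$ in the state graph $G_i$ of these variables. Let $C^i_1,\dots,C^i_m$ be the strongly connected components it visits, in order. The *profile $p_i$ of the plan at level $i$* has as its $t$-th letter the set of types of all states in $C^i_t$.

This profile has at most $d^i$ letters and $d^i+2$ points. Choosing for each $(t,\theta)$ a *representative* state of type $\theta$ in $C^i_t$ gives a realization at level $i$. The representatives of $\mathit{start}$ and $\mathit{end}$ are $a^i$ and $b^i$.

**Lemma A.2.** *For $i<n$, the names of $p_{i+1}$ can be given bodies, consisting of moves and names of $p_i$, that turn every realization of $p_i$ at any level $l$ into a realization of $p_{i+1}$ at level $l+1$.*

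*Proof.* Dropping the last variable maps each $C^{i+1}_t$ into some $C^i_u$. For $s\in C^i_u$, let $\hat s$ be the point $(u,\theta)$, where $\theta$ is the type of $s$.

A name $[\alpha,\alpha]$ gets the empty body. For any other name $[\alpha,\beta]$, choose a walk between the representatives that stays in the components $C^{i+1}_t$. This is possible because the plan connects consecutive components. Form the body from the walk as follows.

- Keep each move of $v_{i+1}$.
- Replace each other step $(s,x)\to(s',x)$ by $[\hat s,\hat s']$. This name exists because no edge leads to an earlier component.
- If $\alpha=\mathit{start}$, prepend $[\mathit{start},\widehat{a^i}]$. If $\beta=\mathit{end}$, append $[\widehat{b^i},\mathit{end}]$.

Let $r$ realize $p_i$ at level $l$. To a point $(t,\theta)$ with representative $(s,x)$, assign the state $(r(\hat s),x)$. To $\mathit{start}$ and $\mathit{end}$, assign $a^{l+1}$ and $b^{l+1}$. Since $r(\hat s)$ always has the same type as $s$, the assigned states have the required types, and every retained move is legal. Each body therefore connects the required states. □

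**Lemma A.3.** *If a plan for $P_n$ has $p_i\preceq p_j$ with $i<j\le n$, then a library of size at most $(n+1)(d^n+2)^2$ solves $P_{n+m(j-i)}$ for all $m\ge0$, using the same name for each.*

*Proof.* Take disjoint copies of the names of $p_i,\dots,p_n$. For $l>i$, use the bodies from Lemma A.2 for $p_l$. Give each name $[\alpha,\beta]$ of $p_i$ the body of the name $[\varphi(\alpha),\varphi(\beta)]$ of $p_j$. Set the threshold to $i$, and let the names of $p_i$ expand at level $i$ to a realization. All other base cases are empty.

By induction on the level, the names of $p_l$ form a realization at every level $l+m(j-i)$. The name $[\mathit{start},\mathit{end}]$ of $p_n$ gives the plans. □

We now prove the theorem. Consider the tree of sequences of profiles $p_0,p_1,\dots$ with $|p_i|\le d^i$ and no $i<j$ such that $p_i\preceq p_j$. It is finitely branching. Higman's (1952) lemma states that every infinite sequence of words over a finite alphabet contains a word that is a subsequence of a later one. The tree thus has no infinite branch, and it is finite by König's lemma.

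Consequently there is an $N$ such that every plan for $P_n$ with $n\ge N$ has $p_i\preceq p_j$ for some $i<j\le N$. In each residue class modulo $N!$, take the least solvable $n\ge N$, if any. Since $j-i$ divides $N!$, Lemma A.3 gives a library for that instance and all later ones in its class.

Take the disjoint union of these finitely many libraries, tabulating their expansions up to a common threshold of at least $N$. One further name covers the solvable instances with $n<N$ through its base cases. □

## Appendix B. Proofs of Lemmas 4.4, 4.5, and 4.6

We first analyze the workload. For a word with $z$ tokens and $c_j$ tasks of order $j$, define
$$\Psi=F_k^{c_k}\bigl(\cdots F_1^{c_1}(F_0^{c_0}(z))\cdots\bigr)-z.$$
Then $\Psi=0$ exactly when there is no task, and $\Psi=F_k(1)-1$ just after Restart.

Inserting a task cannot decrease $\Psi$. Neither can inserting a token, because the first term is a strictly increasing integer function of $z$. For $j>0$, Work$_j$ replaces an innermost $F_j(z)$ by $F_{j-1}^{z+1}(z)$ and so preserves $\Psi$. Work$_0$ decreases $\Psi$ by one. Apart from Restart, no other pass changes it.

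*Proof of Lemma 4.6.* Between consecutive executions of Restart, $\Psi$ falls from $F_k(1)-1$ to $0$. At least $F_k(1)-1$ passes lie strictly between them. □

*Proof of Lemma 4.4.* Let $A=F_k(1)$. We construct a clock that lasts at least $2^A-1$ rounds. Write $\langle j\rangle$ for an unmarked cell of order $j$ with bit $0$. Let $E_{-1}(c)$ be empty, and for $j\ge0$ let
$$E_j(c)=\langle j\rangle E_{j-1}(c_0)\ \langle j\rangle E_{j-1}(c_1)\ \cdots\ \langle j\rangle E_{j-1}(c_c),$$
where $c_t$ is $c$ plus the number of cells of $E_j(c)$ that precede the factor $E_{j-1}(c_t)$.

By induction on $j\ge0$, we have $c+|E_j(c)|\ge F_{j+1}(c)$. Indeed, starting from $c$, each of the $c+1$ blocks raises the running length from $x$ to at least $F_j(x)$. The word $E=\langle k\rangle E_{k-1}(1)$ therefore has length at least $A$.

For $j<k$, each $j$-segment of $E$ is a factor $E_j(c)$ preceded by exactly $c$ cells. It contains $c+1\le2^c$ cells of order $j$. The only $k$-segment is $E$ itself, which is preceded by $c=0$ cells and contains one cell of order $k$.

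Run the program on $E$ without insertions. In round $t$ the counter holds $t-1$, so a segment preceded by $c$ cells is due exactly when $2^c$ divides $t$. By then Mark$_j$ has run $2^c$ times since the segment was last due, or since the beginning. Every Check therefore succeeds, and the clock lasts $2^{|E|}-1\ge2^A-1$ rounds.

Now start from the output of Restart, insert $E$, and perform one Work operation per round, for the least order present. Work$_0$ is performed $A-1$ times, each time after at most $k$ other Work operations. The tasks thus disappear within
$$(k+1)(A-1)\le(A-1)^2\le2^A-1$$
rounds. Execute Restart at the end of the last of these rounds, and repeat. □

*Proof of Lemma 4.5.* Suppose that an infinite computation has a tail without Restart. Fix the subsequence embeddings between its passes. In this tail, cells are never deleted or reordered, and they keep their orders. All cells that ever appear thus form a linear order. Add a virtual cell of order $k+1$ at its left end.

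Call a cell *settled* if finitely many cells precede it in this linear order. For a cell $x$ of order greater than $j$, let $S_j(x)$ be the set of cells $y$ after $x$ such that $y$ and all cells between $x$ and $y$ have order at most $j$. We prove by induction on $j$ that $S_j(x)$ is finite whenever $x$ is settled. For $j=-1$ the set is empty.

Let $j\ge0$, and let $c$ be the number of real cells up to and including $x$. From some round on, all $c$ are present and no cell is inserted before $x$. Their bits then count modulo $2^c$, so they are all $1$ in every $2^c$-th round. At any such time, the present members of $S_j(x)$ lie in a single $j$-segment. It begins immediately after $x$ and is therefore due.

Suppose that $S_j(x)$ has more than $2^c$ cells of order $j$. Then one of these rounds unmarks at least $2^c+1$ of them. They remain in a common $j$-segment, so at most $2^c$ are marked again before it is next due. That Check$_j$ fails, a contradiction.

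Hence $S_j(x)$ has finitely many cells of order $j$, say $x_1<\dots<x_m$. With $x_0=x$,
$$S_j(x)=S_{j-1}(x_0)\cup\{x_1\}\cup S_{j-1}(x_1)\cup\dots\cup\{x_m\}\cup S_{j-1}(x_m).$$
If $x_t$ is settled, then $S_{j-1}(x_t)$ is finite by induction. For $t<m$ this set contains all cells between $x_t$ and $x_{t+1}$, so $x_{t+1}$ is settled too. It follows that $S_j(x)$ is finite.

Applying the claim to the virtual cell with $j=k$ shows that only finitely many cells ever appear. After the last is inserted, the counter increases in every round until Tick fails. This contradiction proves the lemma. □

## Appendix C. Proof of Theorem 4.2

**Lemma C.1.** *Let $x\ge1$, and let $u_x,\dots,u_y\in\mathbb N^e$ be strictly decreasing in lexicographic order. If all entries of each $u_z$ are at most $F_c(z)$, then $y<F_{c+2e}(x)$.*

*Proof.* For $e=0$ we have $y=x$. For $e>0$, the sequence splits into at most $F_c(x)+1$ stretches with constant first coordinate. By induction, a stretch beginning at $z$ ends before $F_{c+2e-2}(z)$. Hence
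$$y<F_{c+2e-2}^{\,F_c(x)+1}(x)\le F_{c+2e-1}(F_c(x))\le F_{c+2e-1}^{\,2}(x)\le F_{c+2e}(x).\qquad\square$$

In a chain domain, a profile at level $t\ge1$ is a word of at most $d^t$ non-empty subsets of $D$. There are at most $B(t)=2^{d^{t+1}}$ such words. Define
$$t_0=1,\qquad \Delta_m=2^{m+2}B(t_m),\qquad t_{m+1}=t_m+\Delta_m.$$
The number $d^{t_m}$ is primitive recursive in $(d,m)$, so $d^{t_m}\le F_c(d+m)$ for an absolute constant $c$. Put $M=F_{c+2d}(d)$ and $T=t_M$, and fix a plan for $P_{2T}$.

For $1\le t\le i\le2T$, let $p_{i,t}$ be the profile at level $t$ of the plan obtained by truncating $v_1,\dots,v_{i-t}$. Its letters are sets of values of the original variable $v_i$.

Dropping the first variable maps a strongly connected component of $G_{t+1}$ into one of $G_t$ and preserves the last value. Thus $p_{i,t+1}$ *refines* $p_{i,t}$: it arises by replacing each letter $S$ by a non-empty block of subsets of $S$. In particular, $p_{i,t+1}\preceq p_{i,t}$.

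**Lemma C.2.** *For each $T<i\le2T$ there is an $m<M$ such that $p_{i,t_m}\preceq p_{i,t_{m+1}}$.*

*Proof.* Write $q_m=p_{i,t_m}$. We construct words $w_m$ such that $q_m$ refines $w_m$ and the block of each letter $S$ contains $S$ itself. Start with $w_0=q_0$.

Given $w_m$, the word $q_{m+1}$ also refines it. Keep each letter of $w_m$ that still occurs in its block in $q_{m+1}$. Replace every other letter by its block, which consists of proper subsets. This defines $w_{m+1}$.

If no letter is replaced, then $q_m\preceq w_m\preceq q_{m+1}$ and we are done. Otherwise the vector counting the letters of cardinality $d,d-1,\dots,1$ decreases lexicographically. The entries of the vector for $w_m$ are at most $|q_m|\le F_c(d+m)$. If a letter were replaced for every $m<M$, Lemma C.1 would give $d+M<F_{c+2d}(d)=M$, which is impossible. □

Color each $i$ with $T<i\le2T$ by a pair $(m,p_{i,t_m})$, where $m$ is given by Lemma C.2. We claim that two indices $i<j$ have the same color $(m,q)$ and satisfy $j-i\le\Delta_m$. Otherwise each color $(m,q)$ is used at most $T/\Delta_m+1$ times, and
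$$T\le\sum_{m<M}B(t_m)\Bigl(\frac{T}{\Delta_m}+1\Bigr)\le\frac T2+\frac T4,$$
a contradiction.

For these indices and $t=t_m$,
$$p_{i,t}=p_{j,t}\preceq p_{j,t_{m+1}}\preceq p_{j,\,t+j-i}.$$
The first and last terms are the profiles at levels $t$ and $t+j-i$ of one plan, namely the one obtained by truncating $v_1,\dots,v_{i-t}$. Lemma A.3 gives a library with a name $\mu$ that solves arbitrarily large instances.

Reset the threshold of this library to $0$. The new $\mu[n]$ is a truncation of the old $\mu[n']$ for all sufficiently large $n'$, so it solves $P_n$ for every $n$. The size is at most $(2T+1)(d^{2T}+2)^2$. This is a fixed primitive recursive function of $d$ and $M=F_{c+2d}(d)$, and is therefore at most $F_{2d+c'}(d)$ for an absolute constant $c'$. □
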